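# A short coupling proof of the limit theorem for integrated functional depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Nagy, Helander, Van Bever, Viitasaari and Ilmonen on the limiting distribution of the sample $J$th order $k$th moment integrated depth of a fixed function, for $J\ge1$ and $1\le|k|<\infty$. We write the observed process as a function of one uniform variable. A single classical coupling of the uniform empirical process then makes the normalized depth errors converge in mean at every cross-section, and the theorem follows by dominated convergence. The argument applies to independent copies of any jointly measurable process. The limit takes the previously known form when almost all cross-sections give no mass to hyperplanes. Short proofs of the accompanying uniform consistency and iterated logarithm bounds are included.

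*Keywords:* asymptotics; coupling; data depth; functional data analysis; integrated depths

## 1. Introduction

In this paper, we revisit the large sample theory of integrated depths for functional data. These depths measure how typical a curve is by averaging the centrality of its values. The construction goes back to Fraiman and Muniz [7]. Nagy et al. [13] extended it by taking a power mean, with exponent $k$, of the halfspace depths (Tukey [17]) of the curve evaluated at $J$ time points.

The main theoretical result of Nagy et al. [13], their Theorem 3, gives the limiting distribution of the sample depth under a smoothness condition. An earlier result of this kind, for the integrated univariate simplicial depth, is due to Cuevas and Fraiman [3]. Two difficulties arise. The halfspace depth is an infimum, so its limit need not be Gaussian. Moreover, a continuum of dependent cross-sections has to be integrated. The proof in [13], the only one we know of, first obtains joint limits at finitely many cross-sections. To do so, it works with products of halfspaces and reworks the covering argument of Massé [10]. It then passes to the integral through a theorem of Grinblat [8] on weak convergence of measurable processes.

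The first difficulty is by now well understood. The infimum is directionally differentiable (Shapiro [15], Römisch [14], Cárcamo, Cuevas and Rodríguez [2]), and the delta method applies to such maps (Shapiro [15], Dümbgen [5]). Molchanov and Nagy [12] recently used this approach for a related depth at a single point. Firpo, Galvao and Parker [6] treated integrals of pointwise optima, assuming weak convergence uniformly in all arguments. That assumption is not available here, since empirical processes indexed by both time and level can fail the central limit theorem (Kuelbs, Kurtz and Zinn [9]).

Our objective is to remove the second difficulty. All cross-sections are functions of the same observations, and each observation can be generated from one uniform variable. A coupling of the *one-dimensional* uniform empirical process with a Brownian bridge therefore serves all cross-sections at once. Under this coupling we prove convergence in mean, one cross-section at a time. Unlike convergence in distribution, convergence in mean can simply be integrated. Neither joint limits nor the theorems of Massé and Grinblat are needed, and smoothness is used only to rewrite the limit.

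The ingredients are classical. The coupling, with its extension to square integrable functions, is the special construction of Shorack and Wellner [16], Section 3.1. The monotonicity argument for the infimum is the one behind its directional derivative; see [2], Theorem 2.1. Our contribution is to combine them so that the problem reduces to a single cross-section.

Section 2 shows the idea in an example. Section 3 states the results, numbered as in [13], and Section 4 comments on their scope. The proofs are in the Appendix, where Section A.3 contains the main argument.

## 2. Motivating example

Let $U$ be uniform on $(0,1)$, and consider the two processes $X(t)=U$ and $X(t)=(U+t)\bmod 1$ on $[0,1]$. Both have uniform marginals, so the constant curve $1/2$ has integrated halfspace depth $1/2$ under either of them.

Write $B_n$ for the empirical process of the uniform variables that generate a sample of size $n$. Almost surely, $\sqrt n$ times the error of the sample integrated depth equals, respectively,
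$$
-|B_n(1/2)|\qquad\text{and}\qquad-2\int_0^{1/2}|B_n(r+1/2)-B_n(r)|\,dr .
$$
The limits are obtained by replacing $B_n$ with a Brownian bridge. They have the same mean, but the second has a smaller variance. Thus, the limit laws at the individual cross-sections do not determine the answer.

On the other hand, if the samples are constructed so that $B_n$ converges almost surely, then the dependence between cross-sections requires no attention at all. We show below that this device works for every process, even though the relevant subsets of $(0,1)$ are then arbitrary Borel sets rather than arcs.

## 3. Moment-based functional depths

Let $X$ be a jointly measurable real process on $[0,1]$ with distribution $P$, and let $P_n$ be the empirical measure of $n$ independent copies of $X$. Let $x$ be a Borel function on $[0,1]$. This covers the $L^2([0,1])$ setting of [13]; integrability plays no role.

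Put $T=[0,1]^J$. For $t\in T$, write $x(t)=(x(t_1),\dots,x(t_J))^\top$, and let $P_t$ and $P_{n,t}$ be the distribution of $X(t)$ and its empirical counterpart. Denote by $\mathcal H$ the class of closed halfspaces
$$
H[y,u]=\{z\in\mathbb R^J:u^\top z\ge u^\top y\},\qquad y\in\mathbb R^J,\ u\in S^{J-1}.
$$
The halfspace depth of $y$ under a distribution $Q$ is $D(y;Q)=\inf_uQ(H[y,u])$. Set
$$
d(t)=D(x(t);P_t)+1/2,\qquad d_n(t)=D(x(t);P_{n,t})+1/2 .
$$

**Definition 1** (Nagy et al. [13]). For $J\ge1$ and $1\le|k|<\infty$, the $J$th order $k$th moment integrated depth of $x$ and its sample version are
$$
FD_J^k(x;P)=M_k(d)-1/2,\qquad FD_J^k(x;P_n)=M_k(d_n)-1/2,
$$
where $M_k(f)=(\int_Tf(t)^k\,dt)^{1/k}$.

Fix a dense sequence $u_1,u_2,\dots$ in $S^{J-1}$, with repetitions allowed. By the reverse Fatou lemma, $u\mapsto Q(H[y,u])$ is upper semicontinuous. Hence, for every $Q$ and $y$,
$$
D(y;Q)=\inf_iQ(H[y,u_i]).\tag{3.1}
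$$
Together with Fubini's theorem, this shows that $d$ is measurable and that $d_n$ is jointly measurable.

### 3.1. Sample depth consistency

We first recall the two uniform results of [13]. They are not needed for the limiting distribution, but both follow quickly from a single scalar bound.

**Theorem 1.** *Let $J\ge1$ and $1\le|k|<\infty$. For every $P$, the error*
$$
E_n=\sup_x|FD_J^k(x;P_n)-FD_J^k(x;P)|
$$
*tends to zero almost surely and is $O_P(n^{-1/2})$.*

**Theorem 2.** *In the setting of Theorem 1, almost surely,*
$$
\limsup_{n\to\infty}E_n\sqrt{2n/\log\log n}\le C_k,
$$
*where $C_k=1$ if $k\ge1$ and $C_k=9$ if $k\le-1$.*

### 3.2. Distributional asymptotics

From now on, $x$ is fixed. Let $\{\nu_{P_t}(H):t\in T,\ H\in\mathcal H\}$ be a centered Gaussian process with
$$
\mathrm E\,\nu_{P_s}(H)\nu_{P_t}(H')=\mathrm P(X(s)\in H,\ X(t)\in H')-P_s(H)P_t(H').\tag{3.2}
$$
For each $t$, the process $\nu_{P_t}$ is a $P_t$-Brownian bridge, which we take to be tight. Formula (3.2) spells out the dependence between these bridges that is implicit in the statement in [13]. Put
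$$
H_i(t)=H[x(t),u_i],\qquad g_i(t)=P_t(H_i(t))-D(x(t);P_t)\ge0,
$$
and define the monotone limit
$$
\xi(t)=\lim_{\lambda\to\infty}\ \inf_i\{\nu_{P_t}(H_i(t))+\lambda g_i(t)\}.\tag{3.3}
$$
Finally, let $V_t=\{v\in S^{J-1}:P_t(H[x(t),v])=D(x(t);P_t)\}$ be the set of inner normals of the minimal halfspaces at $x(t)$.

**Theorem 3.** *Let $J\ge1$ and $1\le|k|<\infty$, and let $P$ and $x$ be arbitrary as above.*

*(i) The process $\xi$ has a jointly measurable version, $\sup_t\mathrm E|\xi(t)|<\infty$, and*
$$
\sqrt n\big(FD_J^k(x;P_n)-FD_J^k(x;P)\big)\xrightarrow[n\to\infty]{\mathcal D}\big(FD_J^k(x;P)+1/2\big)^{1-k}\int_Td(t)^{k-1}\xi(t)\,dt .
$$

*(ii) At every $t$ such that*
$$
P_t(\partial H[x(t),u])=0\quad\text{for all }u\in S^{J-1},\tag{S$_t$}
$$
*we have, almost surely, $\xi(t)=\inf_{v\in V_t}\nu_{P_t}(H[x(t),v])$.*

The expression in (ii) is the process $\mathcal J(\nu_{P_t})(x(t))$ of [13], where it is assumed that no $P_t$ charges any hyperplane. Parts (i) and (ii) therefore contain Theorem 3 of that paper.

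Note that its formula holds as soon as (S$_t$) is true for *almost* all $t$. This matters for $J\ge2$, because $X(t)$ lies in a fixed hyperplane whenever $t_1=t_2$. Without any smoothness, the set $V_t$ can be empty, whereas (3.3) remains meaningful.

**Corollary 4.** *In the setting of Theorem 3, suppose that for almost all $t$ condition (S$_t$) holds and the minimal halfspace $H_t$ at $x(t)$ is unique. Then the limit is centered Gaussian with variance*
$$
\big(FD_J^k(x;P)+1/2\big)^{2(1-k)}\int_T\int_T\big(d(s)d(t)\big)^{k-1}\gamma(s,t)\,ds\,dt,
$$
*where $\gamma(s,t)=\mathrm P(X(s)\in H_s,\ X(t)\in H_t)-P_s(H_s)P_t(H_t)$.*

## 4. Discussion and future prospects

The proof of Theorem 3 gives convergence in mean under a coupling that does not depend on $x$, $J$ or $k$. Consequently, the expectations converge as well, and the convergence in distribution holds jointly for finitely many choices of $(x,J,k)$.

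As in [13], the cases $k=\pm\infty$ are not covered. The argument also gives no rate for the distributional approximation, and no weak convergence uniformly in $x$. These questions, and the validity of the bootstrap test proposed in [13], would require further work.

## Appendix

The proof of Theorem 3 rests on three textbook facts. The last two concern the empirical process $\nu_n=\sqrt n(Q_n-Q)$ of a single distribution $Q$ on $\mathbb R^J$, and the proof in [13] relies on them as well.

**(F1)** *Skorokhod's construction* ([16], Theorem 3.1.1). Some probability space carries a Brownian bridge $B$ and, for each $n$, independent uniform variables $U_{n,1},\dots,U_{n,n}$ on $(0,1)$, such that their empirical processes $B_n$ satisfy $\sup_r|B_n(r)-B(r)|\to0$ almost surely.

**(F2)** *Maximal inequality* (van der Vaart and Wellner [18], Theorems 2.6.4 and 2.14.1). For $q\ge1$, there is $K_q<\infty$, depending only on $q$ and $J$, such that $\mathrm E\sup_{H\in\mathcal H}|\nu_n(H)|^q\le K_q$ for all $n$ and $Q$.

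**(F3)** *Halfspaces form a Donsker class* (Dudley [4]; see [18], Theorem 2.5.2, Corollary 2.3.12 and Example 1.5.10). We use total boundedness and asymptotic equicontinuity in the following form. For any halfspaces $H_1,H_2,\dots$ and any $\varepsilon>0$, there is a map $\pi:\mathbb N\to\mathbb N$ with finite range such that
$$
\limsup_{n\to\infty}\mathrm E\sup_i|\nu_n(H_i)-\nu_n(H_{\pi(i)})|\le\varepsilon .
$$
Moreover, the paths of the tight $Q$-Brownian bridge are bounded and continuous for the semimetric $Q(H\triangle H')$.

### A.1. Proof of Theorem 1

Let $q=|k|$ and $\Delta_n(t)=\sup_{H\in\mathcal H}|P_{n,t}(H)-P_t(H)|$. This function is jointly measurable, since the indicator of any closed halfspace is a pointwise limit of indicators of halfspaces with rational coefficients. For every $x$, we have $|d_n-d|\le\Delta_n$.

We start from the same Lipschitz bound as [13]. For $k\ge1$, the map $M_k$ is the norm $\|\cdot\|_q$ of $L^q(T)$. For $k\le-1$, since $d$ and $d_n$ take values in $[1/2,3/2]$,
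$$
|M_k(d_n)-M_k(d)|=M_k(d_n)M_k(d)\,\big|\|1/d_n\|_q-\|1/d\|_q\big|\le\tfrac94\cdot4\,\|d_n-d\|_q .
$$
In both cases, with $R_n=n\|\Delta_n\|_q$,
$$
E_n\le C_kR_n/n,\qquad\mathrm ER_n\le K_q^{1/q}\sqrt n,\tag{A.1}
$$
where the second bound follows from Jensen's inequality, Fubini's theorem and (F2). This gives the rate. Almost sure convergence is a consequence of Theorem 2, which we prove next. $\square$

### A.2. Proof of Theorem 2

We use the usual martingale method for norms of sums. The variable $R_n$ is a seminorm of a sum of $n$ independent centered terms, so $(R_n)$ is a submartingale by Jensen's inequality. Replacing one observation changes $R_n$ by at most $1$. The bounded differences inequality (McDiarmid [11]; see [1], Theorem 6.2 and its proof) states that, in this situation,
$$
\mathrm Ee^{\theta(R_n-\mathrm ER_n)}\le e^{\theta^2n/8}\quad\text{for }\theta>0 .
$$
Doob's inequality with $\theta=4s/n$, together with (A.1), then yields
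$$
\mathrm P\Big(\max_{m\le n}R_m\ge K_q^{1/q}\sqrt n+s\Big)\le e^{-2s^2/n}\quad\text{for }s>0 .
$$
Fix $a>1$, and take $n=\lceil a^j\rceil$ and $s=a\sqrt{(n/2)\log\log n}$. The right-hand side equals $(\log n)^{-a^2}$, which is summable in $j$. By the Borel–Cantelli lemma, almost surely,
$$
\limsup_{n\to\infty}R_n\big/\sqrt{(n/2)\log\log n}\le a^{3/2}.
$$
Let $a\downarrow1$ and apply (A.1). $\square$

### A.3. Proof of Theorem 3

#### Part I: One coupling for all cross-sections

We may assume that $X=F(\cdot,U)$, with $F$ Borel and $U$ uniform on $(0,1)$. Indeed, a jointly measurable function involves only countably many events of the underlying probability space, and these generate the $\sigma$-field of one real variable $Y$. Thus $X=F_0(\cdot,Y)$ for a Borel $F_0$, and $Y$ has the law of its quantile function evaluated at $U$.

This replacement, like the choice of a measurable version of $\xi$, does not affect the laws in the theorem. By Fubini's theorem, the moments of the integral of a bounded measurable process are determined by its finite-dimensional distributions, and truncation handles processes with integrable paths.

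Work on the space of (F1), with the sample $F(\cdot,U_{n,1}),\dots,F(\cdot,U_{n,n})$. For $f\in L^2(0,1)$, put
$$
W_nf=\int f\,dB_n,\qquad Wf=\int f\,dB,
$$
the latter being a Wiener integral. Both are linear in $f$ and centered, with variance $\operatorname{Var}f(U)\le\|f\|_2^2$. If $f$ is a step function, then $W_nf-Wf$ tends to zero almost surely by (F1). Being bounded in $L^2$, it also tends to zero in mean. As step functions are dense in $L^2(0,1)$,
$$
\mathrm E|W_nf-Wf|\to0\quad\text{for every }f\in L^2(0,1).\tag{A.2}
$$

Let $f_{t,i}(r)$ be the indicator that $(F(t_1,r),\dots,F(t_J,r))^\top\in H_i(t)$, and set
$$
Z_{n,i}(t)=W_nf_{t,i}=\sqrt n\,(P_{n,t}-P_t)(H_i(t)),\qquad G_i(t)=Wf_{t,i}.
$$
By (3.2), the Gaussian field $G_i(t)$ has the law of $\nu_{P_t}(H_i(t))$, jointly in $t$ and $i$. To make it jointly measurable, choose an orthonormal basis $1,e_1,e_2,\dots$ of $L^2(0,1)$ and use the series $G_i(t)=\sum_j\langle f_{t,i},e_j\rangle We_j$, set to zero where it diverges. For each $t$, the series converges almost surely, because the $We_j$ are independent standard normal variables.

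#### Part II: Convergence at one cross-section

Fix $t$, drop it from the notation, and write $\|z\|=\sup_i|z_i|$. Given $\varepsilon>0$, take $\pi$ from (F3) with $Q=P_t$. By (A.2), for every $N$,
$$
\mathrm E\max_{i\le N}|G_i-G_{\pi(i)}|=\lim_{n\to\infty}\mathrm E\max_{i\le N}|Z_{n,i}-Z_{n,\pi(i)}|\le\varepsilon .
$$
By monotone convergence, the same bound holds for the supremum over all $i$. In the same way, (F2) gives $\mathrm E\|G\|\le K_1$. Now
$$
\|Z_n-G\|\le\sup_i|Z_{n,i}-Z_{n,\pi(i)}|+\sup_i|G_i-G_{\pi(i)}|+\sum_{j\in\pi(\mathbb N)}|Z_{n,j}-G_j| .
$$
The sum is finite, so it tends to zero in mean by (A.2). Hence $\limsup_n\mathrm E\|Z_n-G\|\le2\varepsilon$, and so $\mathrm E\|Z_n-G\|\to0$.

For bounded sequences $z$, define $\Phi_\lambda(z)=\inf_i(z_i+\lambda g_i)$. This map is $1$-Lipschitz in $z$ and nondecreasing in $\lambda$. By (3.1), $\inf_ig_i=0$, so $|\Phi_\lambda(z)|\le\|z\|$. Again by (3.1),
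$$
\xi_n:=\sqrt n\,(d_n-d)=\Phi_{\sqrt n}(Z_n).
$$
Take $\xi=\lim_{\lambda\to\infty}\Phi_\lambda(G)$, set to zero where $\|G\|=\infty$. As $t$ varies, this is a jointly measurable version of (3.3). Since $|\xi-\Phi_{\sqrt n}(G)|\le2\|G\|$ almost surely, dominated convergence gives
$$
\mathrm E|\xi_n-\xi|\le\mathrm E\|Z_n-G\|+\mathrm E|\xi-\Phi_{\sqrt n}(G)|\to0.\tag{A.3}
$$
In addition, $\mathrm E|\xi_n|\le K_1$, $\mathrm E|\xi|\le K_1$ and $\mathrm E\xi_n^2\le K_2$, and these bounds do not depend on $t$.

#### Part III: Integration

By (A.3) and dominated convergence on $T$,
$$
\int_T\mathrm E|\xi_n(t)-\xi(t)|\,dt\to0.\tag{A.4}
$$
Expand $s\mapsto s^k$ to second order on $[1/2,3/2]$, and $s\mapsto s^{1/k}$ on the image of that interval. This gives
$$
M_k(d_n)-M_k(d)=\int_Tw\,(d_n-d)\,dt+O\Big(\int_T(d_n-d)^2\,dt\Big),\qquad w=M_k(d)^{1-k}d^{k-1},
$$
where $w$ is bounded and the implied constant depends only on $k$. After multiplication by $\sqrt n$, the remainder has mean absolute value $O(K_2/\sqrt n)$. Therefore, by (A.4),
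$$
\mathrm E\Big|\sqrt n\big(M_k(d_n)-M_k(d)\big)-\int_Tw\,\xi\,dt\Big|\to0,
$$
which proves (i).

#### Part IV: The smooth case

Fix $t$ satisfying (S$_t$), and put
$$
z(u)=\nu_{P_t}(H[x(t),u]),\qquad g(u)=P_t(H[x(t),u])-D(x(t);P_t).
$$
As $u'\to u$, the indicator of $H[x(t),u']$ converges to that of $H[x(t),u]$ outside the $P_t$-null boundary. Hence $g$ and, by (F3), $z$ are continuous on the sphere, and $V_t=\{g=0\}$ is nonempty. The infimum in (3.3) is thus the minimum of $z+\lambda g$ over the sphere, attained at some $v_\lambda$, and
$$
z(v_\lambda)+\lambda g(v_\lambda)\le\xi(t)\le\min_{V_t}z .
$$
It follows that $z(v_\lambda)\le\xi(t)$ and $g(v_\lambda)\le2\max|z|/\lambda$. Any cluster point $v$ of $v_\lambda$ as $\lambda\to\infty$ therefore lies in $V_t$ and satisfies $z(v)\le\xi(t)$. So $\xi(t)=\min_{V_t}z$, which proves (ii). $\square$

### A.4. Proof of Corollary 4

By Theorem 3(ii), outside a null set of indices $t$, the process $\xi$ is centered Gaussian with covariance $\gamma$. By Fubini's theorem, $\int_Tw\,\xi\,dt$ has the stated variance and is orthogonal to every square integrable variable that is orthogonal to all these $\xi(t)$. It thus belongs to their closed linear span, and so it is centered Gaussian. $\square$
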